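# A subexponential approximation scheme for IMRT planning with dose–volume constraints and a fixed set of divergent beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dose–volume constraints make fluence map optimization NP-hard, and existing methods either lack a global guarantee or may take exponential time. We show that the geometry of the treatment machine makes approximation much easier. Consider an $n\times n\times n$ voxel grid irradiated from fixed point sources with algebraic coordinates, no three collinear. Each beamlet deposits arbitrary bounded doses within a bounded number of voxel widths of its axis. For boundedly many structures of non-negligible volume and a suitably scaled prescription, we compute a plan that meets all upper dose–volume and mean-dose constraints exactly. Its regularized least-squares objective is within a factor $1+\epsilon$ of the global minimum. For fixed $\epsilon$, the running time is $2^{n^{o(1)}}$. It falls to $\exp\big((\log n)^{O(\log\log\log n)}\big)$ when the sources lie in one plane, as on a rotating gantry. The same method approximates every dose–volume histogram achievable with bounded intensities. Without the geometric assumptions, approximating the optimum is NP-hard. The results are asymptotic and do not provide a practical algorithm.

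## 1 Introduction

In intensity-modulated radiation therapy (IMRT), a patient is irradiated from several source positions. Each beam is divided into beamlets, and the planner chooses their intensities to treat a tumor while protecting nearby organs. Many organs tolerate a high dose in a limited part of their volume. A prescription therefore often includes *dose–volume constraints*, which limit the fraction of an organ that may exceed a given dose [1]. We ask how much computation is needed to find a plan that is close to globally optimal under these constraints.

### 1.1 Challenge of dose–volume constraints

A dose–volume constraint does not specify which voxels may exceed the threshold. This choice creates multiple local minima [2] and makes exact optimization strongly NP-hard [3]. Mixed-integer methods [4] can find a global solution, but may take exponential time. Convex restrictions [5, 6] are efficient, but can exclude the best plans.

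Maass, Kim, and Aravkin [7] retain the nonconvex constraint in a relaxed model. They develop projected gradient and block coordinate methods with local convergence guarantees, and observe that the solution can depend on the initialization. Numerical studies suggest that local minima are often good [8, 9], but give no worst-case bound on their distance from the optimum.

General approximation schemes for constraint satisfaction do not fill this gap. At resolution $1/n$, there are up to $m\asymp n^2$ beamlets, but only about $m^{3/2}$ voxels, and a voxel can involve every beam. Exhaustive sampling [10, 11] requires order $m^k$ constraints of arity $k$. Its subexponential extension by Fotakis, Lampis, and Paschos [12] requires $m^{k-1+\delta}$, and they give evidence that this density is necessary in general. Schemes based on decomposing a sparse interaction graph (see [13]) do not apply either, since a beamlet can cross order $n$ others.

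### 1.2 Contributions

We use the fact that the beamlets of one beam lie along lines through a common point. The sources are fixed, and Section 2 gives the assumptions on beamlet width and on the scaling of the prescription. Under these assumptions we prove the following.

- An exactly feasible plan within a factor $1+\epsilon$ of the global optimum can be computed in time $2^{n^{o(1)}}$, for upper dose–volume and mean-dose constraints (Theorem 4). The beams may be divergent and non-coplanar. Exhaustive search over intensity levels takes $2^{\Theta(m)}$.
- For sources in one plane, the time is $\exp\big((\log n)^{O(\log\log\log n)}\big)$. This covers the seven-angle arrangement of [7], with beam divergence included.
- In the same time, one can compute a bounded number of plans that approximate all dose–volume histograms achievable with bounded intensities (Theorem 5).

We assume no smoothness of the organs or of the dose matrix. To our knowledge, no global guarantee in time $2^{n^{o(1)}}$ was previously known for this model.

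The main idea is a block coordinate method that nearly preserves the quality of its initial plan while reading very few of that plan's intensities. We can therefore simulate a run that starts at a global optimum by guessing those intensities.

Several ingredients come from earlier work. Each block update uses exhaustive sampling [10, 11, 14], after discarding cell boundaries as in geometric approximation schemes [15]. Our coordinates are the epipolar coordinates of computer vision [16]. For non-coplanar sources, the sample locations adapt the Venetian blind construction of sets with prescribed projections [17, 18]. The new step is to choose the samples so that a long sequence of updates depends on a very small part of its input.

Section 2 formulates the problem, and Section 3 presents the algorithm. Section 4 gives the consequences for treatment planning, and Section 5 discusses limitations. Proofs appear in the appendices.

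## 2 Problem Formulation

Fix a constant $\kappa\ge1$ and $B\ge3$ sources $s_1,\dots,s_B\in\mathbb R^3\setminus[0,1]^3$. We assume that their coordinates are algebraic and that no three are collinear. The first condition allows gantry and couch angles that are rational numbers of degrees. The second holds whenever the sources are equidistant from the isocenter. Fewer beams can be handled by adding empty ones.

The voxels are the centers of the $n^3$ equal subcubes of $[0,1]^3$. There are $m$ beamlets, and a plan $x\in\mathbb R^m_{\ge0}$ delivers the dose $Ax$. We make two geometric assumptions.

- **(G1)** Each beamlet of beam $b$ has an *axis*, which is a line through $s_b$ and a rational point of $[1/4,3/4]^3$. Two axes of the same beam make an angle of at least $1/(\kappa n)$.
- **(G2)** Beamlet $k$ *reaches* voxel $y$ if its axis passes within $\kappa/n$ of $y$. We have $0\le A_{yk}\le1$, with $A_{yk}=0$ unless $k$ reaches $y$.

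Thus $m=O(n^2)$, each voxel is reached by $O(1)$ beamlets, and each beamlet reaches $\Theta(n)$ voxels. The model allows arbitrary attenuation, tissue heterogeneity, and scatter of bounded range.

Let $A_i$ contain the $n_i$ rows belonging to structure $i$. We study the idealized problem of [7] with mean-dose and dose–volume constraints:

$$
\begin{aligned}
(\mathcal P)\qquad \min_{x\ge0}\quad &F(x)=\sum_{i\in\mathcal I}\frac{\alpha_i}{2n_i}\|A_ix-d_i\|_2^2+\frac\lambda2\|x\|_2^2\\
\text{subject to}\quad &\mathbf 1^TA_jx\le n_jd_j^{\rm mean}, &&j\in\mathcal J^{\rm mean},\\
&\|(A_jx-d_j^{\rm dv})_+\|_0\le n_jp_j, &&j\in\mathcal J^{\rm dv}.
\end{aligned}
$$

Here $p_j$ is a fraction of the organ volume. The prescription is scaled as follows.

- **(S)** There is at least one target, and there are at most $\kappa$ targets and constraints. Every structure has at least $n^3/\kappa$ voxels. The numbers $\alpha_i,d_i,d_j^{\rm mean},p_j$, and $\lambda n^2$ lie in $[1/\kappa,\kappa]$, and $d_j^{\rm dv}\ge0$.

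The input data are rational, and running times omit a factor polynomial in their bit length. We write

$$
\mathcal T(n)=\begin{cases}
\exp\big((\log n)^{C\log\log\log n}\big)&\text{if the sources are coplanar},\\[2pt]
\exp\exp\big(C(\log n)^{1-1/B^3}\big)&\text{in general}.
\end{cases}
$$

Both expressions are $2^{n^{o(1)}}$. Unless stated otherwise, $C$ and all implied constants may depend on the fixed quantities, including $\epsilon$. We take $n$ sufficiently large, since bounded $n$ can be handled by enumeration.

### 2.1 New formulation

Fix a finite set $\Lambda$ of intensity levels and a dimension $D$. Give each voxel a *score* $\phi_y(x)\in[0,1]^D$, specified by a table, that depends only on the beamlets reaching $y$. Define

$$
\Phi(x)=n^{-3}\sum_y\phi_y(x),\qquad x\in\Lambda^m .
$$

Up to scaling, the objective of $(\mathcal P)$, its constraint functions, and the points of a dose–volume histogram can all be coordinates of $\Phi$. We will approximate the entire range of $\Phi$.

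## 3 Algorithmic Approach

We update two beams at a time. Their axes lie in planes containing both sources, so an update separates into small problems on thin slabs.

Fix a small rational $\gamma>0$. Call a point of the cube *good* if it has distance at least $\gamma$ from every plane through three sources. Set the scores of all other voxels to zero. This changes $\Phi$ by at most $C_0\gamma$, where $C_0$ depends only on the sources. Beamlets reaching no good voxel are given a default level and ignored. Let $\Omega$ be the closed $\gamma/2$-neighborhood of the good points.

For each ordered pair of distinct beams $(b,p)$, choose a third source and a projective map sending the plane of these three sources to infinity. Choose its coordinates $(w,u,v)$ so that

- $(w,u)$ is constant on each line through $s_b$;
- $(w,v)$ is constant on each line through $s_p$;
- the image of $\Omega$ lies in $[0,1)^3$.

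This *chart* is bi-Lipschitz on $\Omega$. We take its coefficients in the field generated by the source coordinates.

Given a small tolerance $\eta$, choose $N=2^\nu$ with $L=n/N\in[1/\eta,2/\eta)$, and let $\Gamma=\{0,1/N,\dots,1-1/N\}$. Divide the chart into cells of side $1/N$, indexed by their lower corners in $\Gamma^3$. Rounding coordinates down groups the beamlets of $b$ into *rows* $(w,u)$ and those of $p$ into *columns* $(w,v)$. Each row or column has $O(L^2)$ beamlets. A *label* assigns levels to these beamlets.

A good voxel is *interior* if all beamlets of $b$ and $p$ that reach it belong to the row and column of its cell. Holding the other beams fixed, set

$$
\psi_w(u,v;\mu,\tau)=L^{-3}\sum_{y\text{ interior in cell }(w,u,v)}\phi_y,
$$

where the row has label $\mu$ and the column has label $\tau$. A cell has $O(L^3)$ good voxels, so $\psi_w$ is bounded.

A *sampling pattern* consists of two permutations $g_w,h_w$ of $\Gamma$ for each $w\in\Gamma$. Let $\Theta$ be a rational $\eta$-net of the unit $\ell_1$-ball of $\mathbb R^D$, of size $O(\eta^{-D})$, and fix a prime $\pi\in(N,2N]$. Given sample sizes $J,K$, the *parameters* of an update are

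$$
\xi_1,\dots,\xi_{J+K},\ \zeta_1,\dots,\zeta_K\in\Gamma,
\qquad
\theta_w=\vartheta\big((c_1Nw+c_2)\bmod\pi\big).
\tag{1}
$$

Here $c_1,c_2$ are residues modulo $\pi$, and the level sets of $\vartheta:\{0,\dots,\pi-1\}\to\Theta$ are intervals. All ties below are broken in a fixed order.

> **Algorithm 1. Pair step $(b;p)$.**
>
> Input a plan, a sampling pattern, and parameters (1). For each $w\in\Gamma$:
>
> 1. Set $f=\langle\theta_w,\psi_w\rangle$, $v_j=g_w(\xi_j)$, and $u_i=h_w(\zeta_i)$.
> 2. For each tuple $\boldsymbol\tau=(\tau_1,\dots,\tau_J)$ of labels for $v_1,\dots,v_J$, compute
> $$\mu_{\boldsymbol\tau}(u)=\arg\max_\mu\sum_{j\le J}f(u,v_j;\mu,\tau_j),\qquad
> \widehat V(\boldsymbol\tau)=\frac1{K^2}\sum_{j>J}\max_\tau\sum_i f(u_i,v_j;\mu_{\boldsymbol\tau}(u_i),\tau).$$
> 3. Give the rows the labels $\mu_{\boldsymbol\tau}$ for the tuple maximizing $\widehat V$.
> 4. Give each column $v$ the label $\tau$ maximizing $\sum_u f(u,v;\mu_{\boldsymbol\tau}(u),\tau)$.

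The step does not read the previous intensities of $b$ or $p$. It can nevertheless reproduce their contribution to every score.

**Theorem 1.** *Let $\eta\ge(\log n)^{-2}$ be sufficiently small. There are sample sizes $2\le J\le K\le\eta^{-O(1)}$ with the following property. For every plan $x\in\Lambda^m$ and every sampling pattern, some choice of parameters makes Algorithm 1 return a plan $x'$ with $\|\Phi(x')-\Phi(x)\|_\infty=O(\eta)$. The implied constants do not depend on $\eta$.*

### 3.1 Simple example

With three beams, a projective map makes all axes parallel to coordinate directions. Ignoring beamlet width, write the intensities as $x_1(w,u)$, $x_2(w,v)$, and $x_3(u,v)$.

With identity permutations, step $(1;2)$ reads $x_3(u,v)$ only at the sampled values of $v$. Suppose $x_3$ was produced by step $(3;1)$. Those values of $x_3$ then depend on $x_2(w,v)$ only where both $w$ and $v$ were sampled. For fixed $\eta$, the result of the two steps depends on a bounded number of initial intensities.

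Now add a beam in direction $(1,1,1)$. The sampling plane $v=\xi$ crosses order $n^2$ of its axes, and the saving disappears. To recover it, we use broken sampling surfaces that align with different sources at different scales, or modulo different primes.

### 3.2 Initialization

*Phase $p$* consists of the steps

$$
(p-1;p),\ (p-2;p),\ \dots,\ (p-B+1;p),
$$

with beam indices modulo $B$. A *cycle* consists of phases $1,\dots,B$. We run $T$ cycles.

In step $(b;p)$, the new label of row $(w,u)$ uses only cells of the two kinds

$$
(w,u,g_w(\xi_j))\qquad\text{and}\qquad(w,h_w(\zeta_i),g_w(\xi_j)).
\tag{2}
$$

**Definition 1 (Trail and seed).** A *trail* starts after the last cycle at a beamlet outside beam $B$ and moves backward in time. From a beamlet of beam $b$, it goes to the most recent earlier step of the form $(b;p)$. It selects a good voxel in one of the cells (2) for that beamlet's row. It then selects a beamlet outside $b$ and $p$ that reaches this voxel. The trail continues until there is no earlier step to use. The *seed* $Z$ is the set of endpoints of all trails.

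The seed depends on the patterns and parameters, but not on the intensities. Lemma 1 in Appendix A shows that the final plan depends on the initial plan only through its values on $Z$.

**Theorem 2.** *Fix a sufficiently small $c>0$. In time $\exp((\log n)^{O(1)})$, one can construct a number of cycles $T\le\log_2n$ and sampling patterns such that, with $\eta=c/T$, every choice of parameters gives*

$$
|Z|\le\begin{cases}
(\log n)^{O(\log\log\log n)}&\text{if the sources are coplanar},\\[2pt]
\exp\big(O((\log n)^{1-1/B^3})\big)&\text{in general}.
\end{cases}
$$

We can therefore try every initialization that matters.

> **Algorithm 2. Block coordinate search from all seeds.**
>
> 1. Construct the patterns of Theorem 2.
> 2. For every choice of parameters for all steps, compute $Z$.
> 3. For each such choice and every assignment in $\Lambda^Z$, give the other beamlets a default level and run the $T$ cycles.
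> 4. Divide $[0,1]^D$ into boxes of side at most $\epsilon/2$. Using the original scores, keep one output from each box that contains its value of $\Phi$.

**Theorem 3.** *Fix sources as in Section 2, together with $\kappa,\Lambda,D$, and $\epsilon>0$. Under (G1)–(G2), Algorithm 2 with suitable constants $\gamma,c$ runs in deterministic time $\mathcal T(n)$. It returns $O(1)$ plans such that, for every $x\in\Lambda^m$, some returned plan $x'$ satisfies $\|\Phi(x')-\Phi(x)\|_\infty\le\epsilon$ for the original scores.*

## 4 Results for Treatment Planning

### 4.1 Multiple targets and organs-at-risk

Small violations of upper constraints can be removed by switching off a few beamlets. This gives our main result.

**Theorem 4.** *Fix sources as in Section 2, $\kappa$, and $\epsilon>0$. For every instance of $(\mathcal P)$ satisfying (G1), (G2), and (S), a feasible plan $x$ with*

$$
F(x)\le(1+\epsilon)\min(\mathcal P)
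$$

*can be computed in deterministic time $\mathcal T(n)$.*

### 4.2 All achievable dose–volume histograms

Let $\mathrm{DVH}_S(x,d)$ be the fraction of structure $S$ receiving more than dose $d$ under plan $x$.

**Theorem 5.** *Fix sources as in Section 2, $\kappa$, and $\epsilon>0$. Assume (G1)–(G2), and consider at most $\kappa$ structures, each with at least $n^3/\kappa$ voxels. In deterministic time $\mathcal T(n)$, one can compute $O(1)$ plans in $[0,1]^m$ with the following property. For every $x\in[0,1]^m$, one computed plan $x'$ satisfies*

$$
\mathrm{DVH}_S(x,d+\epsilon)-\epsilon\le\mathrm{DVH}_S(x',d)\le\mathrm{DVH}_S(x,d-\epsilon)+\epsilon
$$

*for all of these structures and all $d$ simultaneously.*

The list does not depend on a prescription. If any collection of upper and lower dose–volume constraints on these structures can be met in $[0,1]^m$, a listed plan meets it within $\epsilon$ in dose and volume.

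### 4.3 Comparison with general dose matrices

Sparsity and nonnegativity of $A$ do not suffice for Theorem 4. The following observation uses a standard covering reduction for sparse approximation (compare [19]).

**Proposition 1.** *Replace (G1)–(G2) by the assumption that $A$ is a $0/1$ matrix with $n^3$ rows and $O(n^2)$ columns, with $O(1)$ ones per row and $O(n)$ per column. For a suitable fixed $\kappa$, approximating $(\mathcal P)$ under (S) within a factor less than $2$ is NP-hard.*

A $2^{n^{o(1)}}$-time scheme for these matrices would therefore contradict the Exponential Time Hypothesis.

## 5 Conclusions and Future Research

For fixed point sources and beamlets of bounded width, dose–volume planning can be approximated globally much faster than by exhaustive search. In particular, under our assumptions, approximation to a fixed accuracy is not NP-hard unless the Exponential Time Hypothesis fails.

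We have not obtained polynomial running time, and the constants are far too large for clinical use. Hard maximum-dose constraints and lower dose–volume constraints are covered only in the approximate sense of Theorem 5. Our results also do not bound the quality of the local minima found in [7]. Natural next questions are whether divergent beams admit a polynomial-time scheme and how fast the number of sources may grow with $n$.

## Appendix A. Proofs for Section 3

Throughout, $\mathbb E_w,\mathbb E_u,\mathbb E_v$ denote averages over $\Gamma$, and $[t]_e=2^{-e}\lfloor2^et\rfloor$.

### A.1 One pair step

**Proof of Theorem 1.** A good voxel that is not interior lies within $O(1/n)$ of a cell face in the chart. Such a neighborhood of the faces has volume $O(N/n)$. Since the chart is bi-Lipschitz, there are $O(n^3/L)$ such voxels. Hence, for any row and column labels,

$$
\Phi=\mathbb E_w\mathbb E_u\mathbb E_v\,\psi_w(u,v;\mu_w(u),\tau_w(v))+O(\eta).
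\tag{3}
$$

The functions $\psi_w$ do not change during the step.

Each row or column has at most $e^H$ labels, where $1\le H=O(\eta^{-2})$. We use a standard consequence of Hoeffding's inequality. Given $M$ averages, each of $K$ independent bounded terms, the expected largest deviation from the mean is $O(\sqrt{\log(2M)/K})$.

Choose all $\xi_j,\zeta_i$ independently and uniformly. Fix $w$ and $\theta\in\Theta$, and put $f=\langle\theta,\psi_w\rangle$. The samples $v_j,u_i$ are independent and uniform, because $g_w,h_w$ are permutations. For a labeling $\mu$ of the rows, define

$$
V(\mu)=\mathbb E_v\max_\tau\mathbb E_u f(u,v;\mu(u),\tau).
$$

Let $\tau^*$ be the column labeling in an optimal pair of labelings. One tuple tried by the algorithm is $\tau_j=\tau^*(v_j)$. For each $u$, its sample average estimates $\mathbb E_vf(u,v;\mu,\tau^*(v))$, uniformly in the label $\mu$, with expected error $O(\sqrt{H/J})$. This candidate therefore has expected value at least $\max V-O(\sqrt{H/J})$.

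Now condition on $v_1,\dots,v_J$, which fixes at most $e^{JH}$ candidates. In $\widehat V$, first replace the average over $u_i$ by $\mathbb E_u$, uniformly over candidates and column labels. Then replace the average over $v_j$ by $\mathbb E_v$, uniformly over candidates. Each replacement has expected error $O(\sqrt{JH/K})$. The selected labeling $\mu$ thus satisfies

$$
\mathbb E[\max V-V(\mu)]=O\big(\sqrt{H/J}+\sqrt{JH/K}\big).
$$

Choose $J\le K\le\eta^{-O(1)}$ so that this is at most $\eta/|\Theta|$. The losses are nonnegative. Summing over $\theta$ and averaging over $w$ gives one choice of samples for which the average loss is at most $\eta$ for every $\theta$.

Fix these samples. Let $\Psi_{w,\theta}$ be the average of $\psi_w$ over $(u,v)$ when slab $w$ is updated with weight $\theta$. Put $\Psi_\theta=\mathbb E_w\Psi_{w,\theta}$, and let $\Psi$ be the main term of (3) for the old plan. Then

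$$
\langle\theta,\Psi-\Psi_\theta\rangle\le\eta\qquad(\theta\in\Theta).
$$

These vectors are bounded and $\Theta$ is an $\eta$-net. By duality,

$$
\operatorname{dist}_\infty(\Psi,\operatorname{conv}\{\Psi_\theta\})
=\max_{\|\theta'\|_1\le1}\min_{\theta\in\Theta}\langle\theta',\Psi-\Psi_\theta\rangle=O(\eta).
$$

Choose a convex combination $\sum_\theta t_\theta\Psi_\theta$ attaining this distance. Let $\vartheta$ take the value $\theta$ on an interval of length $t_\theta\pi+O(1)$. For uniform $c_1,c_2$, the weights $\theta_w$ in (1) are pairwise independent. Thus $\mathbb E_w\Psi_{w,\theta_w}$ has mean $\sum_\theta t_\theta\Psi_\theta+O(|\Theta|/N)$ and variance $O(1/N)$ in each coordinate. For large $n$, some $c_1,c_2$ put it within $O(\eta)$ of $\Psi$. Equation (3) completes the proof. ∎

### A.2 Trails and their types

**Lemma 1.** *For fixed patterns and parameters, the final plan is determined by the initial levels on $Z$. Every trail uses at least one step of every phase.*

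**Proof.** No step of phase $p$ reads beam $p$. The next step, $(p;p+1)$, overwrites that beam without reading it. So whenever a step reads a beam $b$, that beam holds either its initial levels or those assigned by its most recent step $(b;\cdot)$. The same is true of beams $1,\dots,B-1$ at the end. Their dependence on the initial plan therefore follows the trails. The final levels of beam $B$ are determined by the final levels of the other beams.

When a trail crosses the end of phase $p$ backward, it is not in beam $p$. For the last phase this holds by definition. Otherwise, a trail that enters beam $p$ during phase $p+1$ leaves it at that phase's first step, $(p;p+1)$. Every beam other than $p$ has its own step in phase $p$, so the trail uses that phase. ∎

Consider a trail within one cycle. Let $z$ be the beam in which it leaves the cycle. Call the earliest step of phase $z$ that it uses the *marked step*. If this step is $(b;z)$ and the trail moves there to beam $q$, its *type* in the cycle is $(b,z,q)$. There are

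$$
P=B(B-1)(B-2)
$$

possible types. Since $q\ne z$, the trail takes at least one more step in the cycle after its marked step. None of these further steps belongs to phase $z$.

For a type $(b,z,q)$, assign a *guide* to each step $(b';p')$ of the cycle. The guide is $q$ if $(b';p')=(b;z)$. It is $z$ if $z\notin\{b',p'\}$. In the remaining cases, it is any fixed beam outside $\{b',p'\}$.

### A.3 Coplanar sources

Let the source coordinates lie in $\mathbb Q(\omega)$, where $\omega$ is a real algebraic integer of degree $\ell$. Put $\mathcal O=\mathbb Z[\omega]$. We first encode real coordinates by elements of $\mathcal O$.

**Lemma 2.** *Suppose $Q$ is a positive integer with $Q^\ell=\Theta(N)$.*

1. *Every $t\in[0,1]$ has a code $\hat t\in\mathcal O$ whose conjugates are all $O(Q)$ and which satisfies $|\hat t/Q-t|=O(1/N)$.*
2. *Fix a positive integer $\Delta$. An interval of length $O(1/N)$ contains $O(1)$ numbers $a/Q$ for which $a\in\Delta^{-1}\mathcal O$ has all conjugates $O(Q)$.*

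**Proof.** Embed $\mathcal O$ as a lattice using its real and complex embeddings. Multiply the coordinate of the given real embedding by $Q^{\ell-1}$, and divide the others by $Q$. The covolume is unchanged. A nonzero algebraic integer has norm at least $1$ in absolute value, so the shortest nonzero lattice vector has length bounded below. By Minkowski's second theorem, all successive minima are bounded above, and so is the covering radius. Approximating $(Q^\ell t,0,\dots,0)$ proves the first statement.

For distinct $a,a'$ in the second statement, the norm of $a-a'$ has absolute value at least $\Delta^{-\ell}$. Hence $|a-a'|/Q$ is at least a positive constant times $Q^{-\ell}$. ∎

**Proof of Theorem 2 for coplanar sources.** Every chart sends the common plane of the sources to infinity. Changes of chart are therefore affine, and each source $s_q$ becomes a direction $\mathbf e_q$. In the chart of $(b;p)$, we can take

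$$
\mathbf e_b=(0,0,1),\qquad \mathbf e_p=(0,1,0),\qquad \mathbf e_q=(1,\sigma_q',\sigma_q)\quad(q\ne b,p).
$$

The first coordinate of $\mathbf e_q$ is nonzero because no three sources are collinear. Choose $\Delta$ so that all these slopes, and all entries of the linear parts of chart changes, lie in $\Delta^{-1}\mathcal O$.

*Moduli.* Take the primes not dividing $\Delta$ in increasing order, for as long as their product is at most $N^{1/\ell}$. Then raise the first prime to the largest power that preserves this inequality. By Chebyshev's estimate, this gives at most $\log_2n$ pairwise coprime moduli $Q_i=O(\log n)$. Their product $Q$ satisfies $Q^\ell=\Theta(N)$. Find codes for all points of $\Gamma$ by enumeration.

Set $T=1+\lceil2P\ln\log_2n\rceil$, and assign each modulus a type in each cycle. We require that every sequence of types for cycles $2,\dots,T$ match the assignment of all but $O(1)$ moduli in at least one of these cycles. For a uniformly random assignment, the probability that some sequence misses $k$ moduli is at most

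$$
P^{T-1}(\log_2n)^k e^{-(T-1)k/P}\le\big(Pe^{-k/(2P)}\big)^{T-1}.
$$

This is less than $1$ when $k>2P\ln P$. A suitable assignment therefore exists, and exhaustive search finds it in time $\exp((\log n)^{O(1)})$.

*Patterns.* For each step, use the Chinese remainder theorem to define $\sigma,\sigma'\in\mathcal O/Q\mathcal O$. Modulo $Q_i$, they equal $\sigma_q,\sigma_q'$, where $q$ is the guide for the type assigned to $Q_i$ in that cycle. Let $\langle a\rangle$ denote the representative of a residue $a$ whose coefficients in the basis $1,\omega,\dots,\omega^{\ell-1}$ lie in $[0,Q)$. Define the cyclic shifts

$$
g_w(\xi)=\xi+[\langle\sigma\hat w\rangle/Q]_\nu\pmod1,\qquad
h_w(\zeta)=\zeta+[\langle\sigma'\hat w\rangle/Q]_\nu\pmod1.
$$

*Recurrence along a trail.* Let $X$ and $X'=(w,u,v)$ be consecutive cells on a trail, each in the chart of its step. Let $E$ be the linear part of the chart change, and encode cells coordinatewise.

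The voxel selected in $X$ is within $\kappa/n$ of the axis whose row determines $X'$. Thus $(\hat w-(E\hat X)_1)/Q$ is within $O(1/N)$ of a fixed coordinate of the translation part of the chart change. By Lemma 2, $\hat w-(E\hat X)_1$ has $O(1)$ possible values. For a cell of the first kind in (2), the same holds for $\hat u-(E\hat X)_2$.

The integer subtracted in the definition of $g_w$ is $O(1)$. For a fixed sample index, Lemma 2 therefore gives $O(1)$ possible values for $\hat v-\langle\sigma\hat w\rangle$. For a cell of the second kind, it gives the same bound for $\hat u-\langle\sigma'\hat w\rangle$. Consequently,

$$
\hat X'\equiv UE\hat X+\mathbf t\pmod Q,
\tag{4}
$$

where $U(w,u,v)$ is $(w,u,\sigma w)$ for the first kind and $(w,\sigma'w,\sigma w)$ for the second. Once the steps, kind, and sample indices are fixed, $\mathbf t$ belongs to a set of size $O(1)$ that does not depend on $X$. The first cell of a trail also satisfies (4), with $X=X'$ and $E=I$.

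Group trails by their sequences of beams, kinds, sample indices, and vectors $\mathbf t$. There are $K^{O(T)}$ groups. Within a group, the code of the last cell is a fixed affine function, modulo $Q$, of the code of the first.

*Vanishing of the linear part.* Suppose the group's type $(b,z,q)$ in one of the cycles $2,\dots,T$ matches the assignment of $Q_i$. Modulo $Q_i$, each $U$ is the reduction of a matrix over $\mathbb Q(\omega)$. At a step $(b';p')$ with guide $q'$, this matrix annihilates $\mathbf e_{b'}$, fixes $\mathbf e_{q'}$, and has range in $\operatorname{span}(\mathbf e_{p'},\mathbf e_{q'})$. The matrices $E$ preserve the direction of each source.

After the marked step, the range of the product lies in $\operatorname{span}(\mathbf e_z,\mathbf e_q)$. The next step on the trail annihilates $\mathbf e_q$ and fixes $\mathbf e_z$. Each remaining step in the cycle fixes or annihilates $\mathbf e_z$. The trail's first step in the preceding cycle has the form $(z;\cdot)$, so it annihilates $\mathbf e_z$. The product is thus zero over $\mathbb Q(\omega)$. Since $\Delta$ is invertible modulo $Q_i$, it is also zero modulo $Q_i$.

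This applies to all but $O(1)$ moduli. Each group therefore ends in $(\log n)^{O(1)}$ residue classes. A residue class contains the codes of $O(1)$ cells, and $O(L^3)$ beamlets reach the good voxels of a cell. Since $K,L\le T^{O(1)}$,

$$
|Z|\le K^{O(T)}(\log n)^{O(1)}L^3\le\exp(O(T\log T)).
$$

As $T=O(\log\log n)$, this is the claimed bound. ∎

### A.4 General sources

Changes of chart are now nonlinear, so we use ranges of scales in place of moduli.

In the chart of $(b;p)$, let a third source $s_q$ have homogeneous coordinates $[t_q:w_q:u_q:v_q]$. Define

$$
\sigma_q(w,v)=\frac{t_qv-v_q}{t_qw-w_q},\qquad
\sigma_q'(w,u)=\frac{t_qu-u_q}{t_qw-w_q}.
$$

Write $\Pi_{pq}(y)$ for the plane through $s_p,s_q,y$. If $y$ has coordinates $(w,u,v)$, then $\Pi_{pq}(y)$ and $\Pi_{bq}(y)$ have the respective equations

$$
\tilde v-v=\sigma_q(w,v)(\tilde w-w),\qquad
\tilde u-u=\sigma_q'(w,u)(\tilde w-w).
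\tag{5}
$$

The denominator vanishes only on the plane through $s_b,s_p,s_q$. Its absolute value therefore has a positive rational lower bound on the image of $\Omega$. Redefine both slopes as zero where it is less than half this bound. They are then bounded on $[0,1]^2$ and Lipschitz near the coordinates of good points.

Put $R=\lfloor(\log_2n)^{1/(P+1)}\rfloor$. Use one cycle for each *base*

$$
a=R^P,\ R^P+R,\ R^P+2R,\ \dots\qquad\text{with }a+2R^P\le\log_2n,
$$

ordered so that trails encounter increasing bases. Then $T=O(R^P)$. Number the types $1,\dots,P$, and in the cycle with base $a$ set

$$
e_0=a,\qquad e_\iota=a+R^\iota\quad(1\le\iota\le P).
$$

For large $n$ we have $e_P\le\nu$, because $\log_2L=O(\log\log n)$.

At a given step, let $q_\iota$ be the guide for type $\iota$, and put

$$
G(w,\xi)=\sum_{\iota=1}^P\sigma_{q_\iota}([w]_a,[\xi]_a)\big([w]_{e_\iota}-[w]_{e_{\iota-1}}\big).
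\tag{6}
$$

Define $g_w(\xi)$ by reducing $\xi+[G(w,\xi)]_\nu$ modulo $2^{-a}$ into the interval $[[\xi]_a,[\xi]_a+2^{-a})$. This is a cyclic shift on each such interval, so it permutes $\Gamma$. Define $h_w$ in the same way using $\sigma'$.

A *bundle of depth $e$* is a set of beamlets from one beam whose axes make pairwise angles at most $2^{-e}$. A set with pairwise angles $O(2^{-e})$ splits into $O(4^{e'-e})$ bundles of any depth $e'\ge e$.

**Lemma 3.** *Consider the cycle with base $a$.*

1. *For an integer $a\le e\le\nu$, trails entering in one bundle of depth $e$ leave in $K^{O(1)}$ bundles of depth $e$.*
2. *Trails of type $\iota$ entering in one bundle of depth $e_{\iota-1}$ leave in $K^{O(1)}$ bundles of depth $e_\iota$.*

**Proof.** Group the trails by the following data at each step: the beams, the kind of cell, the sample indices, the value $[w]_e$, and the multiples of $2^{-a}$ subtracted in $g_w$ and $h_w$.

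Suppose the current axes in a group make angles $O(2^{-e})$. Their row coordinates differ by $O(2^{-e})$, so $[w]_e$ has $O(1)$ possible values. The subtracted multiples also have $O(1)$ possible values, because $G=O(2^{-a})$. Once these data are fixed, each term of (6) varies by $O(2^{-e})$, and the same holds for $h_w$. The selected voxels are therefore within $O(2^{-e})$ of each other, and the next axes make angles $O(2^{-e})$. A cycle has boundedly many steps, so induction gives $K^{O(1)}$ groups and proves the first statement.

For the second, take $e=e_{\iota-1}$ and $r=2^{-e_\iota}$. Compare two trails of type $\iota$ in one group. At a step $(b;p)$, let their voxels be $y,\tilde y$, with exact chart coordinates $(w,u,v)$ and $(\tilde w,\tilde u,\tilde v)$. Let $q$ be the guide for type $\iota$ at this step.

The terms of (6) before $\iota$ agree on the two trails, and those after $\iota$ are $O(r)$. Evaluating the slope of term $\iota$ at $(w,v)$ changes the difference between the trails by $O(2^{-a}2^{-e})$. This is $O(r)$, since $e_\iota-e\le R^P\le a$. All rounding errors are also $O(r)$. Hence

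$$
\tilde v-v=\sigma_q(w,v)(\tilde w-w)+O(r).
\tag{7}
$$

For cells of the second kind we also have

$$
\tilde u-u=\sigma_q'(w,u)(\tilde w-w)+O(r).
\tag{8}
$$

Say that $y,\tilde y$ *agree on* a pair of beams if their planes through the two sources make an angle $O(r)$. By (5) and (7), they agree on $\{p,q\}$. For the second kind, (8) shows that they also agree on $\{b,q\}$.

For distinct beams $z,b,p$, the planes $\Pi_{zb}(y)$ and $\Pi_{zp}(y)$ intersect in the line $s_zy$. Their angle is bounded below on the compact set $\Omega$, which avoids the plane of the three sources. Agreement on both $\{z,b\}$ and $\{z,p\}$ therefore implies

$$
\angle(s_zy,s_z\tilde y)=O(r).
\tag{9}
$$

Conversely, (9) implies agreement on every pair containing $z$.

Let $z$ be the beam in which the trails leave the cycle. At the marked step, the guide is the next beam on the trail. The voxels there thus agree on the pair consisting of $z$ and that beam. We claim that (9) holds at every further step $(b;p)$ in the cycle. Recall that $p\ne z$ at these steps.

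*Case 1: $b\ne z$.* The guide is $z$, so the new voxels agree on $\{p,z\}$. For the second kind, they also agree on $\{b,z\}$. For the first kind, the new and previous voxels of each trail lie within $O(1/N)$ of the same axis of beam $b$. The plane $\Pi_{bz}$ is constant along that axis, so agreement on $\{b,z\}$ is inherited from the previous voxels. In both cases (9) follows.

*Case 2: $b=z$.* This step does not immediately follow the marked step, so (9) holds for the previous voxels. The two current axes therefore make an angle $O(r)$, and their row coordinates differ by $O(r)$. Equations (7) and, for the second kind, (8) place the new voxels within $O(r)$ of each other. This gives (9).

At the last step in the cycle, (9) shows that the selected axes of beam $z$ make an angle $O(r)$. Each group thus leaves in $O(1)$ bundles of depth $e_\iota$. ∎

**Proof of Theorem 2 for general sources.** Cover all starting beamlets by $O(4^{R^P})$ bundles of depth $R^P$. Give a bundle of depth $e$ the weight $4^{-e/R}$. On entry to the cycle with base $a$, we maintain a cover of the trails by bundles whose depths are multiples of $R$ in $[a,\nu]$.

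Apply Lemma 3(1) to each bundle of depth at least $a+R$. For a bundle of depth $a$, treat each type $\iota$ separately. Split the bundle into $O(4^{e_{\iota-1}-a})$ bundles of depth $e_{\iota-1}$, and apply Lemma 3(2). Since $e_{\iota-1}-a\le R^{\iota-1}$, the resulting weight is at most

$$
K^{O(1)}\,4^{R^{\iota-1}}\,4^{-(a+R^\iota)/R}=K^{O(1)}4^{-a/R}.
$$

Each cycle therefore multiplies the total weight by at most $K^{O(1)}$ and leaves all depths at least $a+R$.

At the end, each bundle has weight at least $4^{-\nu/R}$. Its depth exceeds $\log_2n-2R^P$, so by (G1) it contains $O(4^{2R^P})$ beamlets. Since $K\le(\log n)^{O(1)}$,

$$
\log|Z|=O(R^P+T\log K+\nu/R)=O\big((\log n)^{1-1/(P+1)}\log\log n\big).
$$

The claim follows from $P+1<B^3$. ∎

**Proof of Theorem 3.** Choose $\gamma$ so that discarding scores changes $\Phi$ by at most $\epsilon/8$. Starting from any $x\in\Lambda^m$, choose the parameters of successive steps using Theorem 1. The total change in the modified $\Phi$ is $O(T\eta)=O(c)$, with a constant independent of $c$. Take $c$ small enough that this is at most $\epsilon/4$. The original $\Phi$ then changes by at most $\epsilon/2$.

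Algorithm 2 tries these parameters and the assignment $x|_Z$. By Lemma 1, it produces the same final plan. Keeping one plan per box adds at most $\epsilon/2$.

There are $\exp((\log n)^{O(1)})$ choices of parameters. Computing a seed or performing one run also takes time $\exp((\log n)^{O(1)})$, since $J,K,L,T$ are polylogarithmic. The total time is $|\Lambda|^{\max|Z|}\exp((\log n)^{O(1)})$, which is at most $\mathcal T(n)$ by Theorem 2. ∎

## Appendix B. Proofs for Section 4

**Proof of Theorem 4.** The feasible set is closed and contains $0$, and $F$ is coercive. Let $x^*$ be a minimizer.

The row sums of $A$ are $O(1)$ and its column sums are $O(n)$, so $\|Ax\|_2^2=O(n)\|x\|_2^2$. Fix a target $i$. If $\|A_ix\|_2\le d_i\sqrt{n_i}/2$, its term in $F$ is at least $\alpha_id_i^2/8$. Otherwise the regularization term is bounded below by a positive constant. Thus $F(x^*)$ is bounded away from zero, and an arbitrarily small additive error suffices.

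Lowering intensities never increases a constraint function. Also, for $0\le t'\le t$,

$$
(t'-d)^2-(t-d)^2\le\min\{d^2,\,2d(t-t')\}.
\tag{10}
$$

Let $M$ be a large fixed integer. In this proof, implied constants do not depend on $M$. By (10), switching off $O(n^2/M^2)$ beamlets increases $F$ by $O(M^{-2})$, since they reach $O(n^3/M^2)$ voxels.

From $F(x^*)\le F(0)$ we get $\|x^*\|_2^2=O(n^2)$. Switch off the $O(n^2/M^2)$ beamlets with intensity above $M$, and round the others down to multiples of $M^{-2}$. This gives a feasible plan $\bar x$ over a fixed finite set $\Lambda$, with

$$
F(\bar x)\le F(x^*)+O(M^{-2}).
$$

Distribute each term $\lambda x_k^2/2$ equally among the $\Theta(n)$ voxels reached by $k$. On $\Lambda^m$, the function $F$ is then an average of bounded voxel scores. So is $n^{-3}$ times the left side of each constraint. Apply Theorem 3 after rescaling, with accuracy $\delta=\kappa^{-2}M^{-3}$ in these quantities. Some listed plan $x'$ has $F(x')\le F(\bar x)+\delta$ and violates each constraint by at most $\delta n^3$.

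Repair the constraints one at a time. If a constraint is violated, its left side exceeds $n^3/\kappa^2$ by (S). Divide $[0,1]^3$ into $M^3$ equal cubes. The cube with the largest contribution accounts for more than $\delta n^3$ of that left side. Switch off all beamlets reaching its voxels. Its contribution becomes zero, so the constraint is now satisfied. By (G1), this switches off $O(n^2/M^2)$ beamlets.

After at most $\kappa$ repairs, the plan is feasible and has objective at most $F(x^*)+O(M^{-2})$. Apply the repair to every listed plan, return the best feasible result, and take $M$ sufficiently large. ∎

**Proof of Theorem 5.** Choose a finite grid $\Lambda\subset[0,1]$ such that rounding $x$ to $\bar x\in\Lambda^m$ changes every dose by at most $\epsilon/2$. For each structure, use as scores the indicators that its voxel doses exceed the multiples of $\epsilon/2$. Doses are bounded, so only boundedly many thresholds are needed.

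Theorem 3 with accuracy $\epsilon/\kappa$ gives a plan $x'$ whose histograms are within $\epsilon$ of those of $\bar x$ at all these thresholds. Given $d$, choose a threshold $d'\in[d,d+\epsilon/2]$. Then

$$
\mathrm{DVH}_S(x',d)\ge\mathrm{DVH}_S(\bar x,d')-\epsilon\ge\mathrm{DVH}_S(x,d+\epsilon)-\epsilon.
$$

A threshold in $[d-\epsilon/2,d]$ gives the other inequality. ∎

**Proof of Proposition 1.** We use the following result of Petrank [20]. For some $\beta>0$, given a three-dimensional matching instance on $3q$ elements with each element in boundedly many triples, it is NP-hard to distinguish between two cases: there is a perfect matching, or every matching has at most $(1-\beta)q$ triples. We may assume that every element occurs, so the number of triples satisfies $q\le m=O(q)$.

Set $n=\lceil2\sqrt m\rceil$ and use one beamlet per triple. For each element, create $n$ target voxels receiving the sum of the intensities of its triples. For each triple, create $n$ organ voxels receiving only that intensity. Pad with zero rows to obtain $n^3$ voxels. Take target dose and weight $1$, together with

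$$
d^{\rm dv}=0,\qquad p=q/m,\qquad\lambda=\beta/(6m).
$$

Assumption (S) holds for a fixed $\kappa$, and a plan is feasible exactly when it uses at most $q$ beamlets.

A perfect matching gives $F\le\beta/12$. On the other hand, if $q$ triples leave $t$ elements uncovered, deleting at most $t$ of them leaves a matching. In the second case, every feasible plan therefore gives zero dose to the voxels of at least $\beta q$ elements, so $F\ge\beta/6$. ∎
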